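\documentclass[fleqn]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\qed}{\hfill\rule{1.6mm}{1.6mm}}
\newcommand{\noi}{\noindent}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\tr}{\operatorname{tr}}
\title{The risk-sensitive benchmark game: a short proof of the corrected saddle point theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noi Deshpande and Jacka studied a finite horizon game in a linear Gaussian factor model, in which an investor with risk sensitivity $0<\theta<2$ faces a market that controls the volatility of a benchmark. We give a short proof of a corrected form of their saddle point theorem. One application of It\^o's formula identifies the payoff of the candidate strategies with a multiple of a probability density, and Jensen's inequality gives both saddle inequalities. These hold against all controls with square integrable paths. Two corrections to the original statement are necessary: its explicit formulae must be amended, and on long horizons the optimal pair can violate its exponential moment conditions. We prove that, with the amended formulae, all its value identities hold on the original control spaces for every horizon.
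\end{abstract}

\noi{\bf Key Words}: Risk-sensitive control, zero sum stochastic differential game, num\'eraire portfolio.

\section{Introduction}

A risk-sensitive manager whose wealth $V$ is measured against a benchmark $L$ seeks to maximize
\[
J=-\frac{2}{\theta}\log E\Big[\exp\Big(-\frac{\theta}{2}\log\frac{V_T}{L_T}\Big)\Big].
\]
The parameter $\theta>0$ sets the penalty on fluctuations of the log excess return. In the game treated here an opponent, called the market, chooses the volatility of $L$ so as to make $J$ small.

Bielecki and Pliska \cite{BP} developed risk-sensitive asset management in a model driven by Gaussian factors. Kuroda and Nagai \cite{KN} allowed correlated noise and solved the problem by a change of measure that depends on the control. Davis and Lleo \cite{DL} added an exogenous benchmark. Deshpande and Jacka \cite{DJ} introduced the game, and their main result, Theorem 5.3, asserts that it has an affine saddle point and a quadratic value. (We refer throughout to the arXiv version of \cite{DJ}.) More recently Lleo and Runggaldier \cite{LR} solved the problem with an exogenous benchmark by free energy--entropy duality. This leads to a different game, against an opponent who selects a measure, which they solve by a Bellman--Isaacs equation and a verification theorem.

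The only earlier argument that we know for the benchmark game is that of \cite{DJ}. It attaches a measure to every pair of controls, sets up an auxiliary game, and proves a verification lemma for its Isaacs equation. It requires two further martingale properties for every pair of controls, and a second verification to return to the original game. We need none of these steps. The reason is that the stochastic exponential of the market's optimal control is itself proportional to $(L_T/V_T)^{\theta/2}$ at the optimum. Under the single measure with this density, any deviation by either player multiplies that player's terminal value by a variable of mean at most one. Jensen's inequality then finishes the proof. We use neither dynamic programming nor Girsanov's theorem, and we need no moment condition on the competing controls.

The ingredients are known from related problems. Our measure is the analogue for the game of the myopic probability of Guasoni and Robertson \cite{GR}, under which a power investor behaves like a logarithmic one. The bound on relative wealth is the num\'eraire property of Long \cite{Long}; inequalities of this kind were applied to portfolio games by Bell and Cover \cite{BC}. Verification by concavity appears in \cite[Lemma 5]{GR} and in Nutz \cite{Nutz}. Writing the optimal portfolio as the Kelly portfolio plus a correction, as we do in (\ref{controls}), parallels \cite[(2.38)]{LR}. What we add is the observation that the optimal benchmark supplies the myopic probability, so that one measure deals with both players.

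Theorem 5.3 of \cite{DJ} is false as printed, in two respects. First, the market's control has a sign error and the coefficients of the differential equations need correction (Example 5.2). Second, the optimal pair need not satisfy the exponential moment conditions imposed in \cite{DJ}, and then no saddle point satisfies them (Example 5.3). We prove every identity of that theorem, with corrected formulae, on the original control spaces, for all horizons and for the whole range $0<\theta<2$ specified in \cite[Remark 5.1]{DJ}. The moment conditions are proved for short horizons. The hypothesis that the Riccati equation has a solution is removed.

Section 2 sets up the game. Section 3 defines the candidate strategies and rewrites the criterion in terms of them. Section 4 contains the two facts needed for verification. Section 5 gives the theorem and the examples, and Section 6 concludes.

\section{The risk-sensitive benchmark game}

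Let $W$ be an $(n+m)$-dimensional Brownian motion on $(\Omega,\mathcal F,(\mathcal F_t),\mathbb P)$. All filtrations are augmented in the usual way, and a prime denotes transposition. There are a bond with interest rate $r_t$, $m$ risky securities and $n$ factors, with
\[
\frac{dS^i_t}{S^i_t}=(a+AX_t)^i\,dt+(\Sigma\,dW_t)^i,\qquad dX_t=(b+BX_t)\,dt+\Lambda\,dW_t,\quad X_0=x\in\mathbb R^n .
\]
The vectors $a,b$ and the matrices $A,B,\Sigma,\Lambda$ are constant. By a \emph{control} we mean an $(\mathcal F_t)$-progressive process whose paths are almost surely square integrable on $[0,T]$. The investor chooses an $\mathbb R^m$-valued control $h$, and the market an $\mathbb R^{n+m}$-valued control $\gamma$. With $\bar a_t=a-r_t\mathbf 1$ and $d_t=\bar a_t+AX_t$, wealth and benchmark follow
\begin{equation}\label{VL}
\frac{dV^h_t}{V^h_t}=(r_t+h_t'd_t)\,dt+h_t'\Sigma\,dW_t,\qquad
\frac{dL^\gamma_t}{L^\gamma_t}=(\alpha_t+\beta_tX_t)\,dt+\gamma_t'\,dW_t .
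\end{equation}
Their initial values are fixed positive numbers with ratio $V_0^h/L_0^\gamma=f$.

\noi{\bf Standing assumptions.} \emph{The matrix $\Sigma\Sigma'$ is invertible; $r,\alpha,\beta$ are deterministic, measurable and locally bounded; and $0<\theta<2$.}

Put $\lambda=\theta/2\in(0,1)$. The investor maximizes, and the market minimizes,
\[
J(h,\gamma)=-\frac1\lambda\log E\big[(L^\gamma_T/V^h_T)^\lambda\big]\in[-\infty,\infty).
\]
The spaces $\cH(T)$ and $\Gamma(T)$ of \cite{DJ} consist of the controls that are progressive for the filtration of prices, factors and benchmark and that satisfy, respectively,
\begin{equation}\label{moment}
E\exp\Big(\theta^2\int_0^T|\Sigma'h_t|^2dt\Big)<\infty,\qquad
E\exp\Big(\theta^2\int_0^T|\gamma_t|^2dt\Big)<\infty .
\end{equation}
Of this filtration we use only that it lies between the filtration of $(S,X)$ and $(\mathcal F_t)$.

\noi{\bf Problem (P1).} Show that
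\[
\sup_{h\in\cH(T)}\inf_{\gamma\in\Gamma(T)}J(h,\gamma)=\inf_{\gamma\in\Gamma(T)}\sup_{h\in\cH(T)}J(h,\gamma),
\]
compute this value, and find the saddle point when there is one.

\noi{\bf Remark 2.1.} The further assumption $\Sigma\Lambda'\ne0$ of \cite{DJ} will not be needed.

For an $\mathbb R^{n+m}$-valued control $\phi$ we write
\[
\cE_t(\phi)=\exp\Big(\int_0^t\phi_s'\,dW_s-\frac12\int_0^t|\phi_s|^2ds\Big).
\]
This is a positive local martingale, so $E\,\cE_T(\phi)\le1$, with equality when $\phi$ is bounded. We denote by $V^0$ and $L^0$ the processes (\ref{VL}) for the zero controls. Thus $L^\gamma=L^0\cE(\gamma)$.

The solution has four steps.

\noi\textit{Step 1.} Define the candidate pair $(\hat h,\hat\gamma)$.\\
\textit{Step 2.} Show that its payoff is a constant multiple of $\cE_T(\hat\gamma)$.\\
\textit{Step 3.} Show that $\cE_T(\hat\gamma)$ is a probability density under which relative wealth and relative benchmark have mean at most one.\\
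\textit{Step 4.} Apply Jensen's inequality.

\section{Reformulation of the criterion}

\textit{Step 1}\\
{\bf The candidate strategies}\\
Let $G=(\Sigma\Sigma')^{-1}$, and let $\Pi=\Sigma'G\Sigma$ be the orthogonal projection onto the range of $\Sigma'$. Define the positive definite matrix
\begin{equation}\label{N}
N=\Pi+\frac{1}{1-\lambda}(I-\Pi),\qquad\text{so that}\qquad N^{-1}+\lambda(I-\Pi)=I .
\end{equation}
Set
\[
K_0=\lambda\Lambda N\Lambda',\qquad K_1=B-\lambda\Lambda\Sigma'GA,\qquad K_2=(1-\lambda)A'GA,
\]
and $\bar b_t=b-\lambda\Lambda\Sigma'G\bar a_t$. We seek absolutely continuous $Q,q,k$, with $Q_T=0$, $q_T=0$ and $k_T=\log f$, such that
\begin{align}
&\dot Q+K_1'Q+QK_1-QK_0Q+K_2=0,\label{Q}\\
&\dot q+(K_1'-QK_0)q+Q\bar b+(1-\lambda)A'G\bar a-\beta'=0,\label{q}\\
&\dot k+\tfrac12\tr(\Lambda\Lambda'Q)+\bar b'q-\tfrac12q'K_0q+\tfrac{1-\lambda}{2}\bar a'G\bar a+r-\alpha=0.\label{k}
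\end{align}
Since $K_0,K_2\ge0$, solvability is classical (see Wonham \cite{Won}). We include the argument.

\noi{\bf Lemma 3.1.} \textit{This system has a unique solution on $[0,T]$. The matrix $Q_s$ is symmetric and $0\le Q_s\le\int_0^Te^{tK_1'}K_2e^{tK_1}dt$.}

\noi{\bf Proof.} Equation (\ref{Q}) has a unique local solution backwards from $T$, which is symmetric by uniqueness. Suppose that it exists on $[s,T]$. Let $\dot z=(K_1-cK_0Q)z$ there, with $c$ constant and $z_s$ arbitrary. Integrating the derivative of $z'Qz$ gives
\[
z_s'Q_sz_s=\int_s^Tz_t'\big(K_2-(1-2c)Q_tK_0Q_t\big)z_t\,dt .
\]
The choices $c=\frac12$ and $c=0$ give the lower and the upper bound. Hence $Q$ cannot explode. Finally, (\ref{q}) is linear and (\ref{k}) is an integration. \qed

Put
\[
u_t=\tfrac12X_t'Q_tX_t+q_t'X_t+k_t,\qquad p_t=\Lambda'(Q_tX_t+q_t),\qquad \eta_t=\Sigma'Gd_t .
\]
The candidate strategies are
\begin{equation}\label{controls}
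\hat\gamma_t=-\lambda N(\eta_t+p_t),\qquad \hat h_t=G(d_t+\Sigma\hat\gamma_t).
\end{equation}
They are affine in $X_t$ with bounded deterministic coefficients, so they are controls. We write $\hat V=V^{\hat h}$, $\hat L=L^{\hat\gamma}$ and $Z=\cE(\hat\gamma)$.

\noi\textit{Step 2}\\
{\bf The payoff of the candidate pair}

\noi{\bf Proposition 3.2.} \textit{Almost surely, $(\hat L_T/\hat V_T)^\lambda=e^{-\lambda u_0}Z_T$.}

\noi{\bf Proof.} By It\^o's formula, $du=\mu\,dt+p'dW$, where
\[
\mu=\tfrac12X'\dot QX+\dot q'X+\dot k+\tfrac12\tr(\Lambda\Lambda'Q)+(b+BX)'(QX+q).
\]
The differential equations say that
\begin{equation}\label{drift}
\mu+r-\alpha-\beta X+\tfrac12|\eta|^2=\tfrac\lambda2(\eta+p)'N(\eta+p).
\end{equation}
Indeed, since $N\eta=\eta$, the left side minus the right side is
\begin{align*}
&\tfrac12X'\dot QX+\dot q'X+\dot k+\tfrac12\tr(\Lambda\Lambda'Q)+(\bar b+K_1X)'(QX+q)+r-\alpha-\beta X\\
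&\qquad-\tfrac12(QX+q)'K_0(QX+q)+\tfrac{1-\lambda}{2}(\bar a+AX)'G(\bar a+AX),
\end{align*}
whose quadratic, linear and constant parts vanish by (\ref{Q}), (\ref{q}) and (\ref{k}).

From $\Sigma'\hat h=\eta+\Pi\hat\gamma$ and $d=\Sigma\eta$ we get $\hat h'd-\frac12|\Sigma'\hat h|^2=\frac12|\eta|^2-\frac12|\Pi\hat\gamma|^2$. Therefore
\[
d\log\frac{\hat V}{\hat L}=\Big(r-\alpha-\beta X+\tfrac12|\eta|^2+\tfrac12\hat\gamma'(I-\Pi)\hat\gamma\Big)dt+\big(\eta-(I-\Pi)\hat\gamma\big)'dW .
\]
Add $du$, and use (\ref{drift}), the relation $\eta+p=-\lambda^{-1}N^{-1}\hat\gamma$ and then (\ref{N}):
\[
d\Big(\log\frac{\hat V}{\hat L}+u\Big)=\frac1\lambda\,\hat\gamma'\big(N^{-1}+\lambda(I-\Pi)\big)\Big(\tfrac12\hat\gamma\,dt-dW\Big)=-\frac1\lambda\,d\log Z .
\]
Now integrate over $[0,T]$, noting that $u_T=\log f=\log(\hat V_0/\hat L_0)$. \qed

For arbitrary controls, define the relative wealth and the relative benchmark by
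\[
R^h=V^h_T/\hat V_T,\qquad D^\gamma=L^\gamma_T/\hat L_T,
\]
and write $\hat E[Y]=E[Z_TY]$. By Proposition 3.2 the criterion becomes
\begin{equation}\label{master}
J(h,\gamma)=u_0-\frac1\lambda\log\hat E\big[(D^\gamma/R^h)^\lambda\big].
\end{equation}

\section{Two lemmas for the verification}

\textit{Step 3}\\
The first lemma is a case of the linear growth criterion of Bene\v s \cite{Ben}. We prove it by the usual localization argument; compare Klebaner and Liptser \cite{KL}.

\noi{\bf Lemma 4.1.} \textit{$E Z_T=1$. Thus $\hat E$ is the expectation under a probability measure $\hat{\mathbb P}$ equivalent to $\mathbb P$.}

\noi{\bf Proof.} The process $Z(1+|X|^2)$ has drift
\[
Z\big(2X'(b+BX+\Lambda\hat\gamma)+\tr\Lambda\Lambda'\big)\le cZ(1+|X|^2)
\]
for some constant $c>0$. Hence $e^{-ct}Z_t(1+|X_t|^2)$ is a positive local supermartingale, and so a supermartingale. Let $\tau_j=T\wedge\inf\{t:|X_t|\ge j\}$. Since $\hat\gamma$ is bounded up to $\tau_j$, optional stopping gives
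\[
1=EZ_{\tau_j}\le EZ_T+E[Z_{\tau_j};\tau_j<T]\le EZ_T+e^{cT}\,\frac{1+|x|^2}{1+j^2}.
\]
Letting $j\to\infty$ gives $EZ_T\ge1$, and the reverse inequality always holds. \qed

\noi{\bf Lemma 4.2.} \textit{For all controls $h$ and $\gamma$, we have $\hat E D^\gamma\le1$ and $\hat E R^h\le1$.}

\noi{\bf Proof.} Put $\xi=\Sigma'(h-\hat h)$. By (\ref{controls}), $d-\Sigma\Sigma'\hat h=-\Sigma\hat\gamma$, so (\ref{VL}) gives
\[
d\log(V^h/\hat V)=\xi'dW-\big(\xi'\hat\gamma+\tfrac12|\xi|^2\big)dt .
\]
Together with $L^\gamma=L^0\cE(\gamma)$, this shows that
\begin{equation}\label{ratios}
ZV^h/\hat V=\cE(\hat\gamma+\xi),\qquad ZL^\gamma/\hat L=\cE(\gamma).
\end{equation}
Both right sides have expectation at most one. \qed

\section{Solving the benchmark game}

\textit{Step 4}

\noi{\bf Theorem 5.1.} \textit{Let the standing assumptions hold, let $T>0$, and define $(\hat h,\hat\gamma)$ by (\ref{controls}).}

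\noi\textit{(a) For all controls $h$ and $\gamma$,}
\[
J(h,\hat\gamma)\le J(\hat h,\hat\gamma)=u_0\le J(\hat h,\gamma),\qquad u_0=\tfrac12x'Q_0x+q_0'x+k_0 .
\]
\textit{(b) Whether or not $(\hat h,\hat\gamma)$ satisfies (\ref{moment}),}
\begin{align*}
u_0&=\sup_{h\in\cH(T)}\inf_{\gamma\in\Gamma(T)}J(h,\gamma)=\inf_{\gamma\in\Gamma(T)}\sup_{h\in\cH(T)}J(h,\gamma)\\
&=\inf_{\gamma\in\Gamma(T)}J(\hat h,\gamma)=\sup_{h\in\cH(T)}J(h,\hat\gamma)=J(\hat h,\hat\gamma).
\end{align*}
\textit{(c) The pair $(\hat h,\hat\gamma)$ belongs to $\cH(T)\times\Gamma(T)$ for all sufficiently small $T$. For every $T$, any saddle point of the game on $\cH(T)\times\Gamma(T)$ equals $(\hat h,\hat\gamma)$, $dt\otimes\mathbb P$-almost everywhere.}

\noi{\bf Proof.} \textit{Optimality (a).} We have $R^{\hat h}=D^{\hat\gamma}=1$. By Jensen's inequality and Lemmas 4.1 and 4.2,
\[
\hat E\big[(D^\gamma)^\lambda\big]\le(\hat ED^\gamma)^\lambda\le1\le(\hat ER^h)^{-\lambda}\le\hat E\big[(R^h)^{-\lambda}\big].
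\]
By (\ref{master}) this is (a).

If $(\hat h,\hat\gamma)\in\cH(T)\times\Gamma(T)$, as asserted in \cite{DJ}, then (b) follows at once. The next part is needed only when that assertion fails.

\noi\textit{Value on the original spaces (b).} We show that for each $\delta>0$ there are bounded controls $\tilde h,\tilde\gamma$, progressive for the filtration of $(S,X)$, such that
\begin{equation}\label{approx}
J(h,\tilde\gamma)\le u_0+\delta,\qquad J(\tilde h,\gamma)\ge u_0-\delta\qquad\text{for all controls }h,\gamma .
\end{equation}
Such controls belong to $\cH(T)$ and $\Gamma(T)$. So (\ref{approx}), part (a) and the inequality $\sup\inf\le\inf\sup$ place every expression in (b) within $\delta$ of $u_0$, which suffices.

Let $\chi^j_t=1_{\{|X_t|\le j\}}$ and $\Omega_j=\{\sup_{t\le T}|X_t|\le j\}$. Then $\hat{\mathbb P}(\Omega_j)\to1$. The controls $h^j=\chi^j\hat h$ and $\gamma^j=\chi^j\hat\gamma$ are bounded, and $R^{h^j}=D^{\gamma^j}=1$ on $\Omega_j$. Since $y^{-\lambda}\ge1+\lambda-\lambda y$ for $y>0$, every $h$ satisfies
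\begin{equation}\label{market}
\hat E\big[(D^{\gamma^j}/R^h)^\lambda\big]\ge\hat E\big[(R^h)^{-\lambda};\Omega_j\big]\ge(1+\lambda)\hat{\mathbb P}(\Omega_j)-\lambda .
\end{equation}
By (\ref{master}) we may take $\tilde\gamma=\gamma^j$ with $j$ large.

The investor leaves a fraction $\varepsilon\in(0,1)$ of the initial capital in the bond and invests the rest according to $h^j$. The resulting wealth $U=(1-\varepsilon)V^{h^j}+\varepsilon V^0$ equals $V^{\tilde h}$, where $\tilde h=(1-\varepsilon)V^{h^j}h^j/U$. This control is bounded and progressive for the filtration of $(S,X)$. We have $R^{\tilde h}\ge1-\varepsilon$ on $\Omega_j$, and $R^{\tilde h}\ge\varepsilon R^0$ everywhere. Put $\rho=\lambda/(1-\lambda)$. The weighted arithmetic--geometric mean inequality gives $(D/R)^\lambda\le\lambda D+(1-\lambda)R^{-\rho}$. Hence every $\gamma$ satisfies
\begin{equation}\label{investor}
\hat E\big[(D^\gamma/R^{\tilde h})^\lambda\big]\le\lambda+(1-\lambda)\Big((1-\varepsilon)^{-\rho}+\varepsilon^{-\rho}\hat E\big[(R^0)^{-\rho};\Omega_j^c\big]\Big).
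\end{equation}
Proposition 3.2 and $\hat L=L^0Z$ give $Z_T=(e^{u_0}L^0_T/\hat V_T)^\rho$. Thus $Z_T(R^0)^{-\rho}=(e^{u_0}L^0_T/V^0_T)^\rho$. This is the exponential of a Gaussian variable under $\mathbb P$, so it is integrable, and the last expectation in (\ref{investor}) tends to zero as $j\to\infty$. Taking $\varepsilon$ small and then $j$ large completes the proof of (\ref{approx}).

\noi\textit{Admissibility and uniqueness (c).} By Lemma 3.1 and Gronwall's inequality applied to (\ref{q}), $Q$ and $q$ are bounded uniformly over horizons $T\le1$. So $\theta^2(|\Sigma'\hat h_t|^2+|\hat\gamma_t|^2)\le C(1+|X_t|^2)$, with $C$ independent of $T\le1$. By Jensen's inequality in the time variable, both expectations in (\ref{moment}) are at most
\[
\sup_{t\le1}E\exp\big(CT(1+|X_t|^2)\big).
\]
This is finite for small $T$, since the $X_t$, $t\le1$, are Gaussian with bounded means and covariances.

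Now let $T$ be arbitrary, and let $(h,\gamma)$ be a saddle point on $\cH(T)\times\Gamma(T)$. By (b), $u_0=J(h,\gamma)\le J(h,\gamma^j)$ for all $j$. By (\ref{master}) and the first inequality in (\ref{market}), letting $j\to\infty$ gives $\hat E[(R^h)^{-\lambda}]\le1$. So the last two inequalities in the proof of (a) are equalities, and strict convexity forces $R^h=1$. Then (\ref{master}) gives $\hat E[(D^\gamma)^\lambda]=1$, and strict concavity forces $D^\gamma=1$. The two supermartingales in (\ref{ratios}) therefore end at $Z_T$, which has mean one. Hence they are martingales and coincide with $Z$. It follows that $\gamma=\hat\gamma$ and $\Sigma'(h-\hat h)=0$ almost everywhere, and $\Sigma'$ is injective. \qed

\noi{\bf Comparison with the original statement}\\
By (\ref{N}) and (\ref{controls}), $(1-\lambda)\hat\gamma=-\lambda(\Sigma'\hat h+p)$. Substituting this in $\Sigma\Sigma'\hat h=d+\lambda\Sigma\hat\gamma+(1-\lambda)\Sigma\hat\gamma$ puts the strategies in the implicit form used in \cite{DJ}:
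\[
\hat h=\frac{2}{\theta+2}\,G\Big[d+\frac\theta2\Sigma\hat\gamma-\frac\theta2\Sigma p\Big],\qquad
\hat\gamma=\frac{\theta}{2-\theta}\big[-\Sigma'\hat h-p\big].
\]
The first relation agrees with \cite[Theorem 5.3]{DJ}. The second is printed there with $+\Sigma'\hat h$. Our equations (\ref{Q})--(\ref{k}) replace (5.7)--(5.9) of \cite{DJ}.

In both of the following examples we take $m=n=1$, $\Sigma=\Lambda=(1,0)$, $f=1$ and $b=B=r=\alpha=\beta=x=0$.

\noi{\bf Example 5.2} (the formulae must change). Let $a=1$, $A=0$ and $\theta=1$. Then $Q=q=0$, both here and in \cite{DJ}. For constant controls $h$ and $\gamma=(g,0)'$ the log excess return is Gaussian, and
\[
J=T\big(h-\tfrac12h^2+\tfrac12g^2-\tfrac14(h-g)^2\big).
\]
The formulae of \cite{DJ} give $h=g=1$, with $J=T$. This is not a saddle point, since the reply $g=-1$ gives $J=0$. Theorem 5.1 gives $h=\frac12$, $g=-\frac12$ and the value $T/4$.

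\noi{\bf Example 5.3} (admissibility can fail). Let $a=0$ and $A=1$. Then $d=X=W^1$, and (\ref{controls}) gives $X=\hat h-\hat\gamma^1$. Hence $X^2\le2\hat h^2+2|\hat\gamma|^2$. If both conditions (\ref{moment}) held for $(\hat h,\hat\gamma)$, the Cauchy--Schwarz inequality would give
\[
E\exp\Big(\frac{\theta^2}{4}\int_0^TX_t^2\,dt\Big)<\infty .
\]
But $\int_0^TX_t^2dt\ge T^{-1}(\int_0^TX_t\,dt)^2=T^2\zeta^2/3$ with $\zeta$ standard normal, so this expectation is infinite when $\theta^2T^2\ge6$. For such horizons, by Theorem 5.1(b) and (c), the game on $\cH(T)\times\Gamma(T)$ has a value but no saddle point.

\section{Conclusion}

For $0<\theta<2$, the saddle inequalities of the benchmark game follow from the identity (\ref{master}) and Jensen's inequality. The affine pair (\ref{controls}) is a saddle point among all controls, on every finite horizon. Imposing the moment conditions (\ref{moment}) leaves the value unchanged but can exclude the saddle point, so the game is more naturally posed without them.

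\end{document}
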